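# Sequential Designs and a Reduction of Contextual Interactive Learning to Offline Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-linear F-design lets a learner explore using only offline estimation, but it fails when exploration within a context must be adaptive. The Decision-Estimation Coefficient (DEC) covers such problems, at the price of online estimation. We show that offline estimation suffices when contexts are i.i.d., with no convexity or eluder assumption.

Suppose that outcomes take finitely many values and that a black-box estimator has squared Hellinger risk $K/m$ on $m$ i.i.d. samples. We prove that *any* $n$-step interactive algorithm can be simulated on a fresh context, to constant accuracy, from $\widetilde O(Kn)$ rounds, even if no context appears twice. This turns non-contextual pure exploration algorithms into contextual ones. When actions are finite and each context has a model in a known finite class $\mathcal G$, we also obtain regret $6T\,\mathsf{dec}_\gamma(\mathcal G)+\widetilde O(\gamma K\log|\mathcal G|)$ from $\widetilde O(\log|\mathcal G|)$ oracle calls. In the worst case, the factor $\log|\mathcal G|$ is necessary up to logarithms of $T$, even for learners that can run exact empirical risk minimization on polynomially many points of their choice.

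## 1. Introduction

Experimental design separates the collection of data from its analysis. The learner fixes a distribution over experiments, draws an i.i.d. sample, and passes it to any supervised learning method. Agarwal, Qian, Rakhlin & Zhang (2024) carried this approach over to non-linear classes with the F-design. In contextual bandits, one design per context and one offline regression give them a good policy, at a cost governed by the F-condition number.

Many tractable problems have no good design of this kind. To maximize a concave function, search a tree or explore an MDP, the learner needs earlier outcomes to decide where to look next. The DEC of Foster et al. (2021) accounts for this adaptivity. However, the algorithms that attain it use an *online* estimator, which must stay accurate while the actions change adaptively. This is a much stronger requirement than a guarantee on i.i.d. data.

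Agarwal et al. (2024, Appendix F.2.1) observe that the two theories give incomparable guarantees for this reason. They leave the relation between design, regret and the DEC as a direction for future work. Qin & Zhang (2026) have since obtained regret bounds from a variant of the F-design, in terms of a new coefficient. This leaves a basic question: *can everything that is learnable in a single context be learned across contexts by offline estimation, and at what cost?*

We answer it with *sequential designs*, in which the design at each context is recomputed from earlier offline estimates. Throughout, contexts are i.i.d., the outcome space is finite, and the estimator has risk $K/m$. For a finite realizable class $\mathcal F$, one can take $K=O(\log|\mathcal F|)$. Our contributions are as follows.

- We prove a **simulation theorem**. Any $n$-step interactive algorithm can be run virtually at all contexts, to constant average accuracy, using $\widetilde O(Kn)$ rounds. Fitting its steps one at a time gives $Kn^2$. The reduction treats the algorithm and the estimator as black boxes, and has polynomial overhead.
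- We introduce the **trimmed design**, a relaxation of the F-design that ignores a quarter of the competing models. Its optimal value equals the DEC up to a factor of six in the scale parameter. For a finite class $\mathcal G$ of per-context models, it yields the PAC and regret guarantees of the DEC, with $\widetilde O(K\log|\mathcal G|)$ in place of the online estimation error.
- We prove **worst-case lower bounds** that match up to logarithmic factors. The factor $\log|\mathcal G|$ is the price of giving up online estimation, and about $\log|\mathcal G|$ successive designs can be necessary.
- We give **applications** to pure exploration, regret minimization and contextual reinforcement learning. Table 1 summarizes them.

| | Pure exploration | Pure exploration | Regret | Contextual MDPs |
|---|---|---|---|---|
| Per-context assumption | $n$-step learners, as in Theorem 5.1 | finite $\mathcal G,\mathcal A$ | finite $\mathcal G,\mathcal A$ | finite $\mathcal G$, bilinear rank $d$ |
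| Objective | sample size | PAC regret | regret | regret |
| Bound, up to logarithms | $Kn$ | $\mathsf{pdec}_\gamma+\gamma K\log\lvert\mathcal G\rvert/T$ | $T\mathsf{dec}_\gamma+\gamma K\log\lvert\mathcal G\rvert$ | $H\sqrt{dTK\log\lvert\mathcal G\rvert}$ |

*Table 1.* Guarantees from offline estimation with i.i.d. contexts. The class $\mathcal G$ describes a single context. All dependence on the context space enters through $K$.

Appendix A discusses earlier work and the ideas that we borrow from it.

## 2. Preliminaries

**Contextual interactive learning.** Let $\mathcal A$ be a set of actions and $\mathcal Y$ a finite set of outcomes. A *local model* is a map $g:\mathcal A\to\mathcal P(\mathcal Y)$. We are given a class $\mathcal G$ of local models and a loss $\ell(g,a)\in[0,1]$. An unknown map $f^\star:\mathcal Z\to\mathcal G$ assigns a model to each context.

In round $t$, the learner sees an i.i.d. context $z_t$, plays $a_t$, and observes $y_t\sim f^\star(z_t)(a_t)$. Its *regret* is $\mathbb E\sum_{t\le T}\ell(f^\star(z_t),a_t)$. The *PAC regret* of a returned policy is its expected loss on a fresh context.

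We say that *rewards are observed* if $\ell(g,a)=\sup_{a'}V_g(a')-V_g(a)$, where $V_g(a)=\mathbb E_{y\sim g(a)}r(y)$ for a known function $r:\mathcal Y\to[0,1]$. In a bandit, $y$ is the reward. In an episodic MDP, $a$ is a policy and $y$ is a trajectory.

**Offline estimation.** Let $D(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ be the squared Hellinger distance, and let $D_\rho(g,g')=\mathbb E_{a\sim\rho}D(g(a),g'(a))$.

**Assumption 2.1** (Offline oracle)**.** There is a known $K\ge1$ with the following property. Fix any $\rho:\mathcal Z\to\mathcal P(\mathcal A)$ and any batch size $m$ that the learner uses. Given $m$ i.i.d. rounds with $a\sim\rho(z)$, the oracle returns a map $\widehat f$ from contexts to local models such that
$$\mathbb E\,\mathbb E_z\,D_{\rho(z)}\big(\widehat f(z),f^\star(z)\big)\le K/m .$$

The estimate $\widehat f(z)$ need not lie in $\mathcal G$. Maximum likelihood over a finite class $\mathcal F\ni f^\star$ has $K=O(\log|\mathcal F|)$ (Zhang, 2006). Slower rates are covered by letting $K$ depend on the horizon.

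For bandits, rescale the mean rewards into $[1/4,3/4]$ and identify a mean with the corresponding Bernoulli law. On this range $(p-q)^2/2\le D\le(p-q)^2$, so clipped squared-loss regression is an offline oracle.

**F-design.** For a class of mean reward functions, the optimal F-condition number is
$$\mathcal V^*(\mathcal G;\epsilon_0)=\min_\rho\sup_{g,g'\in\mathcal G}\frac{\|g-g'\|_\infty^2}{\epsilon_0+\mathbb E_\rho(g-g')^2}.$$
One batch from the minimizing design gives PAC regret $O(\sqrt{\mathcal V^*(K/T+\epsilon_0)})$ (Agarwal et al., 2024, Theorem 5.3).

**Decision-Estimation Coefficient.** Let $\mathcal G$ and $\mathcal A$ be finite, with $|\mathcal G|\ge2$. A *move* $(e,a)$ experiments with $e$ and is charged for $a$. For a set of moves $\mathcal U\subseteq\mathcal A^2$, define
$$\mathsf{dec}_\gamma(\mathcal G;\mathcal U)=\max_{\nu\in\mathcal P(\mathcal G)}\ \min_{(e,a)\in\mathcal U}\ \mathbb E_{g,g'\sim\nu}\big[\ell(g,a)-\gamma D(g(e),g'(e))\big],\tag{1}$$
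where $g$ and $g'$ are independent. Taking $\nu$ to be a point mass shows that (1) is non-negative.

We write $\mathsf{dec}_\gamma$ when $\mathcal U=\{(a,a):a\in\mathcal A\}$, and $\mathsf{pdec}_\gamma$ when $\mathcal U=\mathcal A^2$. By convexity of $D$, these are at most the usual offset DEC and PAC DEC for the divergence $D$, with reference models in the convex hull of $\mathcal G$ (Foster et al., 2021; Chen et al., 2022).

**Notation.** We extend $\ell(g,\cdot)$ linearly to distributions. For $p\in\mathcal P(\mathcal U)$, the loss $\ell(g,p)$ uses the marginal of $a$, and $D_p$ uses the marginal of $e$. We use that $D\le1$, that $D$ is jointly convex, that $D(P,R)\le2D(P,Q)+2D(Q,R)$, and that $\mathrm{TV}\le\sqrt{2D}$. Logarithms are natural unless a base is shown. The notation $\widetilde O$ hides logarithms of $n$, $T$ and the inverse accuracy.

## 3. General Formulation of Sequential Design

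A *sequential design* divides the rounds into batches of predetermined sizes and calls the oracle once on each batch. Its design at context $z$ is a function of the earlier estimates $\widehat f_1(z),\widehat f_2(z),\dots$ at that context. Hence it can be evaluated at contexts that have never been seen, and each batch is i.i.d. given the past.

We describe and analyze each design at one fixed context $z$, with true model $g^\star=f^\star(z)$. The main difficulty is that Assumption 2.1 holds only on average. At a particular context, any estimate can be completely wrong. We therefore prove inequalities that hold for *arbitrary* estimates and are linear in their errors, and we average over $z$ afterwards.

### 3.1. The Simulation Design

Let $\mathbb A$ be an $n$-step algorithm for a single context, using finitely many random bits. We apply the construction separately to each value of its random seed and mix the resulting designs, so we may describe it for deterministic $\mathbb A$.

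The histories $v\in\mathcal Y^{<n}$ are the internal nodes of a tree, and $\mathbb A$ plays an action $a(v)$ at node $v$. Let $P^\star(v)$ be the probability of reaching $v$ under $g^\star$. We want to reproduce the law $P^\star$ of the leaf.

An error of $1/n$ at every step would suffice, but it costs $Kn$ samples per step. We instead advance using crude estimates, and later re-estimate many nodes together in a larger batch. One such batch pays the oracle's error $K$ only once for all of its nodes.

Fix $N=2^L>n$. For each *level* $l<L$ and each node $v$, we keep a weight $W_l(v)$ and an estimate $\widehat g_l(v)\in\mathcal P(\mathcal Y)$. We set $W_L\equiv0$. At step $t$, these quantities define a random walk from the root. Its probabilities $P_t(v)$ of reaching each node are given recursively by $P_t(\emptyset)=1$ and the following rules.

1. An internal node with $P_t(v)>0$ has *rank* $\ \mathrm{rk}_t(v)=\min\{l:W_l(v)<P_t(v)\}$.
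2. A node of rank $l$ is *halting* if it is the $2^l$-th node of rank $l$ on its path from the root. The walk ends there with output $\bot$.
3. At any other node of rank $l$, the walk draws the next outcome from $\widehat g_{l-1}(v)$.

The first node of rank $0$ is halting. So in rule 3 we have $l\ge1$ and $W_{l-1}(v)>0$, and the estimate exists. No node of rank $L$ is halting, because $2^L>n$. A walk meets at most $2^l$ nodes of rank $l$, which gives
$$\sum_vP_t(v)\mathbb 1(\mathrm{rk}_t(v)=l)\le2^l.\tag{2}$$

> **Algorithm 1** Simulation design
>
> **Require:** algorithm $\mathbb A$, integers $L$ and $M$. All weights start at $0$.
>
> For $t=1,\dots,N$, define $P_t$ from the current weights and estimates. Then, for each $l<L$ such that $2^l$ divides $t$:
>
> 1. Set $w(v)=2^{-l}\sum_{s=t-2^l+1}^{t}P_s(v)\mathbb 1(\mathrm{rk}_s(v)=l)$.
> 2. Run a batch of $M2^l$ rounds. In each round, choose node $v$ with probability $2^{-l}w(v)$ and play $a(v)$. With the remaining probability, play a fixed action. Let $\widehat f$ be the oracle's output.
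> 3. Wherever $w(v)>0$, replace $\widehat g_l(v)$ by the average of $\widehat g_l(v)$ and $\widehat f(z)(a(v))$ with weights $W_l(v)$ and $w(v)$. Then add $w(v)$ to $W_l(v)$.
>
> **Return** $\overline P=\frac1N\sum_tP_t$, as a law on the leaves and $\bot$.

By (2), the probabilities in step 2 sum to at most one.

**Theorem 3.1** (Simulation)**.** *Suppose Assumption 2.1 holds, and let $\mathbb A$ be any $n$-step algorithm. Algorithm 1 uses $LNM$ rounds and fewer than $2N$ oracle calls. There is a random function $\Xi\ge0$ with $\mathbb E\,\mathbb E_z\Xi(z)\le LK/M$ such that, at every context $z$,*
$$D(\overline P_z,P^\star_z)\le\frac{8nL}{N}+255\,\Xi(z).$$
*In particular, for $\delta\in(0,1)$, we can achieve $\mathbb E\,\mathbb E_zD(\overline P_z,P_z^\star)\le\delta$ with $O(Kn\,\delta^{-2}\log^3(2n/\delta))$ rounds.*

The theorem places no condition on $\mathcal G$ or $\mathcal A$. An algorithm that needs $n$ consecutive interactions with one environment can thus be run from single interactions with $\widetilde O(Kn)$ different environments.

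### 3.2. The Trimmed Design and Comparison with the DEC

The simulation design does not control the loss incurred while exploring. For that purpose we relax the F-design. The F-design separates a model from *every* competitor that differs from it. We ask only for separation from a constant fraction of the competitors, as measured by weights $q\in\mathcal P(\mathcal G)$. In this subsection, $\mathcal G$ and $\mathcal A$ are finite.

**Definition 3.2** (Trimmed design)**.** For a local model $g$ and $p\in\mathcal P(\mathcal U)$, let
$$\mathsf{trim}_q(g,p)=\min\big\{\mathbb E_{g'\sim\mu}D_p(g,g'):\ \mu\in\mathcal P(\mathcal G),\ \mu\le\tfrac43q\big\}.\tag{3}$$
A *trimmed design at scale $\gamma$* is a minimizer in
$$\mathsf{td}_\gamma(q)=\min_{p\in\mathcal P(\mathcal U)}\max_{g\in\mathcal G}\big[\ell(g,p)-\gamma\,\mathsf{trim}_q(g,p)\big].$$

In words, (3) is the average distance from $g$ after the farthest quarter of $q$ is discarded.

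**Lemma 3.3.** *For every $\mathcal U$ and $\gamma>0$,*
$$\sup_q\mathsf{td}_{6\gamma}(q)\le\mathsf{dec}_\gamma(\mathcal G;\mathcal U)\le\sup_q\mathsf{td}_\gamma(q).$$

So the DEC is itself the value of a design problem. Trimming ensures that a detected discrepancy, however small, involves a constant fraction of the weight. To use this, define the *update* of $q$ by $(\widehat g,p)$ to be $(q+\mu)/2$, where $\mu$ attains $\mathsf{trim}_q(\widehat g,p)$. Let
$$J=\lceil21\log|\mathcal G|\rceil .$$

**Lemma 3.4.** *Let $q_1$ be uniform, and let $q_{j+1}$ be the update of $q_j$ by an arbitrary pair $(\widehat g_j,p_j)$. For every $g\in\mathcal G$, at least $J/8$ of the indices $j\le J$ satisfy $\mathsf{trim}_{q_j}(\widehat g_j,p_j)\le D_{p_j}(\widehat g_j,g)$.*

## 4. Computational Properties

### 4.1. Computing the Designs

Neither design enumerates the contexts or the class $\mathcal F$ behind the oracle.

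Algorithm 1 does not need to store its tree. All quantities at a node are determined by those at its ancestors and by the stored estimates at $(z,a(v))$. They can therefore be computed along a sampled path, for all steps $t$ together.

To sample an action at level $l$, draw a step $s$ uniformly from the last $2^l$ steps and an index $i$ uniformly from $\{1,\dots,2^l\}$. Run the walk $P_s$ and take its $i$-th node of rank $l$, if there is one. This takes one run of $\mathbb A$, $O(nN)$ evaluations of stored estimates, and $O(nN(L+|\mathcal Y|))$ arithmetic operations.

Dualizing the minimum in (3) turns the trimmed design into a linear program of size polynomial in $|\mathcal G|$ and $|\mathcal A|$.

### 4.2. Hardness with an ERM Oracle

Our upper bounds use only Assumption 2.1. We now show that a much stronger oracle does not improve them in the worst case.

**The ERM oracle.** A call supplies points $(z_i,a_i)$ and arbitrary loss functions $\psi_i$. It returns a minimizer of $\sum_i\psi_i(f(z_i)(a_i))$ over $f\in\mathcal F$, with ties broken lexicographically. The data need not come from the environment. This includes weighted least squares and maximum likelihood.

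**Example 1** (Tree search)**.** The actions are the binary strings of length at most $B$. For $x\in\{0,1\}^B$, the model $g_x$ has Bernoulli rewards with means
$$g_x(v)=\tfrac14+\epsilon\,\mathbb 1(v\text{ is a proper prefix of }x)+\lambda\epsilon\,\mathbb 1(v=x),$$
where $\lambda\ge2$ and $\lambda\epsilon\le1/2$. Thus $\log_2|\mathcal G|=B$.

**Lemma 4.1.** *In Example 1, $\mathsf{dec}_\gamma\le2\lambda^2/\gamma$ for all $\gamma>0$, while $\mathcal V^*(\mathcal G;0)\ge2^{B-1}$.*

**Theorem 4.2.** *Let $Z,Q,T$ be positive integers, let $\lambda\ge2$, and let $B$ be a positive multiple of $k=\lceil8\log_2(Q+T+1)\rceil$. Suppose $T\ge\lambda^2ZB$. Consider Example 1 with $\epsilon^2=ZB/(128T)$ and $Z$ equally likely contexts.*

*There is a distribution over pairs $f^\star\in\mathcal F$, with $\log_2|\mathcal F|\le2Zk$, for which the following holds. Suppose a learner knows $\mathcal G$ and accesses $\mathcal F$ only through ERM calls containing at most $Q$ points in total. Then its expected loss in each round $t\le T$ is at least $\lambda\epsilon/4$. Consequently, on some such pair, its regret is at least*
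$$\frac{\lambda}{46}\sqrt{TZB}\ \ge\ \frac{\lambda}{46}\sqrt{\frac{T\log_2|\mathcal F|\,\log_2|\mathcal G|}{2k}} .$$

For comparison, online regression over $\mathcal F$ gives regret $O(\lambda\sqrt{T\log|\mathcal F|})$ here, by Lemma 4.1 and Foster et al. (2021). The same example shows that a few designs cannot suffice.

**Proposition 4.3.** *Consider Example 1 with one context, $\lambda=2$, $\epsilon=1/4$ and $B\ge4$. A learner that commits to its actions in at most $B/(4\log_2(T+1))$ batches has regret at least $T/8$ on some $g\in\mathcal G$.*

## 5. Applications

Assumption 2.1 is in force throughout this section.

### 5.1. Pure Exploration

**Theorem 5.1.** *Suppose rewards are observed. Let $\Delta\in(0,1/2]$ and $n\ge\Delta^{-2}$. Suppose that for each $\epsilon\in[\Delta,1]$, some algorithm with at most $n\Delta/\epsilon$ steps returns an $\epsilon$-optimal action with probability at least $3/4$, on every $g\in\mathcal G$. Then a sequential design with $O(Kn\log^5n)$ rounds returns a policy with PAC regret at most $4\Delta$.*

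The hypothesis holds with $n=C\Delta^{-\beta}$ whenever a single context can be solved with $C\epsilon^{-\beta}$ steps, where $C\ge1$ and $\beta\ge2$. For all such problems, contexts cost a factor of $\widetilde O(K)$.

**Example 2** (Concave rewards)**.** Let $\mathcal G$ consist of the Lipschitz concave reward functions on the unit ball of $\mathbb R^d$. The ball contains $e^{\Omega(d)}$ disjoint caps of constant height, and each cap supports a concave dip. Hence $\mathcal V^*(\mathcal G;\epsilon_0)\gtrsim\min\{e^{\Omega(d)},1/\epsilon_0\}$, and the F-design bound needs exponentially many samples. Agarwal et al. (2011) give regret $\widetilde O(\mathrm{poly}(d)\sqrt n)$ for a single context. Returning a uniformly random played action and applying Theorem 5.1 gives a contextual learner with $\widetilde O(\mathrm{poly}(d)K/\Delta^2)$ rounds.

In Example 1 with $\lambda=2$, reading the bits of $x$ in order takes $n=O(B\epsilon^{-2}\log B)$ steps. Theorem 4.2 shows that $\widetilde\Omega(n\log|\mathcal F|)$ rounds are needed when $Q$ is polynomial in $T$. So Theorem 5.1 is tight on this class up to logarithmic factors.

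For finite $\mathcal G$, the trimmed design needs far fewer oracle calls and allows any loss.

**Theorem 5.2.** *Let $\mathcal G$ and $\mathcal A$ be finite, $\gamma>0$ and $T\ge J$. A sequential design with $J$ oracle calls and at most $T$ rounds returns a policy with PAC regret at most*
$$\mathsf{pdec}_\gamma+\frac{192\,\gamma K}{\lfloor T/J\rfloor}.$$

This is the guarantee of Agarwal et al. (2024, Proposition F.5), in expectation, with the online error replaced by the offline error on $T/J$ samples.

### 5.2. Regret Minimization

A new trimmed design may have a large loss, and playing it for a whole batch would be costly. We therefore mix it into a baseline with a small probability $\eta$. We double $\eta$ as long as the estimates reveal no discrepancy above a threshold $\tau$.

An inaccurate oracle could keep interrupting this process at some contexts. By Lemma 3.4, repeated interruptions certify that the oracle has made errors there. We can then afford to raise the threshold.

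Let $S=\lceil\log_2T\rceil$ and $R=4JS^2$. Epoch $i=0,1,\dots$ consists of $R$ batches of size $2^i$. The first baseline is arbitrary.

> **Algorithm 2** One epoch of regret minimization, at context $z$
>
> **Require:** scale $\gamma$ and baseline $b\in\mathcal P(\mathcal A)$. Start with $q$ uniform and $\tau=\eta=2^{-S}$.
>
> For $j=1,\dots,R$:
>
> 1. Let $p$ be the trimmed design for $q$ at scale $6\gamma$, with moves $(a,a)$ and a fixed rule for ties.
> 2. Run a batch with $\rho_j=\eta p+(1-\eta)b$. Call the oracle and set $\widehat g_j=\widehat f(z)$.
> 3. If $\eta\,\mathsf{trim}_q(\widehat g_j,p)\le\tau$, set $\eta\leftarrow\min\{2\eta,1\}$.
> 4. Otherwise, declare a *surprise* and update $q$ by $(\widehat g_j,p)$. If this is the $J$-th surprise at the current $\tau$, double $\tau$ and reset $q$ to uniform. After every surprise, set $\eta\leftarrow\tau$.
>
> **Return** $\frac1R\sum_j\rho_j$ as the next baseline.

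**Theorem 5.3.** *Let $\mathcal G$ and $\mathcal A$ be finite, $\gamma\ge1$ and $T\ge2$. For every loss with values in $[0,1]$, Algorithm 2 makes $O(\log|\mathcal G|\log^3T)$ oracle calls in $T$ rounds and has regret at most*
$$6T\,\mathsf{dec}_\gamma+O\big(\gamma K\log|\mathcal G|\log^5T\big).$$

If $\mathsf{dec}_\gamma\le\Gamma/\gamma$ for all $\gamma$, with $\Gamma\ge1$, then tuning $\gamma$ gives regret $\widetilde O(\sqrt{\Gamma TK\log|\mathcal G|})$. Theorem 4.2 matches this in all four parameters, up to logarithms of $T$ and $Q$. Proposition 4.3 matches the number of batches in the same sense.

### 5.3. Contextual Reinforcement Learning

Let $\mathcal G$ be a finite class of horizon-$H$ MDPs. They share an initial distribution and finite sets of states, actions and rewards. Rewards are non-negative, and the return from any state is at most one. The set $\mathcal A$ consists of the deterministic Markov policies.

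Write $\pi_g$, $Q_g^h$ and $V_g^h$ for the optimal policy and value functions of $g$, and define
$$\mathcal E^h(g',g,\pi)=\mathbb E^{g',\pi}\big[Q_g^h(s^h,a^h)-r^h-V_g^{h+1}(s^{h+1})\big].$$

**Corollary 5.4.** *Suppose that for every $h$ and $g'\in\mathcal G$, the matrix $(g,g'')\mapsto\mathcal E^h(g',g,\pi_{g''})$ has rank at most $d$. Then Algorithm 2, with a suitable $\gamma$, has regret $\widetilde O\big(H\sqrt{dTK\log|\mathcal G|}\big)$.*

This is the bilinear condition of Agarwal et al. (2024, Appendix B.1). Here it is required only within a context. The MDP can depend on the context in any way that the oracle can estimate.

## 6. Discussion

With i.i.d. contexts, offline estimation supports fully adaptive exploration within each context. We close with two limitations.

**Optimality for each class.** Our bounds are tight in the worst case, but not for every $\mathcal G$. For linear rewards on the unit ball, one F-design needs $O(dK/\Delta^2)$ rounds, whereas Theorem 5.1 gives $\widetilde O(d^2K/\Delta^2)$. We do not know the optimal offline complexity of each individual class.

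**Computation for regret minimization.** The simulation design is efficient whenever $\mathbb A$ is efficient and $\mathcal Y$ is small. The trimmed design takes time polynomial in $|\mathcal G|$ and $|\mathcal A|$, which can be exponential in the dimension of a local model. Faster implementations will need more structure.

## A. Related Works

**Offline oracles for contextual problems.** Reductions to offline estimation are known for finite actions (Simchi-Levi & Xu, 2022), linearly structured actions (Xu & Zeevi, 2020), and tabular contextual MDPs (Qian et al., 2024). The closest works are Agarwal et al. (2024) and Qin & Zhang (2026), whose exploitative F-design uses $O(\log T)$ batches. These methods can be sharper than ours when a well-conditioned design exists. By Proposition 4.3, no method with $O(\log T)$ batches attains the DEC guarantee on every class.

**Online oracles.** Foster & Rakhlin (2020) and Foster et al. (2021) reduce decision making to online estimation. Foster et al. (2024) convert offline estimators into online ones by maintaining a version space in the full class $\mathcal F$, and show that an efficient conversion is impossible in general. We use i.i.d. contexts and our control over the design to avoid computing with $\mathcal F$. Hiding a path from an optimization oracle, as in Theorem 4.2, follows the spirit of Hazan & Koren (2016).

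**Techniques.** Fitting one step at a time is the forward training of Ross & Bagnell (2010). Stopping a walk at insufficiently explored nodes goes back to Kearns & Singh (2002). Rechecking a transcript at geometrically growing scales is an idea from interactive coding (Schulman, 1992). Lemma 3.4 is a weighted majority argument (Littlestone & Warmuth, 1994), related to the use of majority hypotheses in query learning (Hegedűs, 1995; Feldman, 2017). The DEC bound behind Corollary 5.4 is the known decoupling argument of Russo & Van Roy (2016) and Foster et al. (2021), which we include for completeness.

## B. Proofs from Section 3

### B.1. Proof of Theorem 3.1

Fix a context and a seed. For $l<L$, define
$$E_l(v)=\sum w(v)\,D\big(\widehat f(z)(a(v)),g^\star(a(v))\big),\qquad \Xi=\frac1N\sum_{l<L}2^l\sum_vE_l(v),$$
where the first sum runs over all batches at level $l$.

Such a batch has size $M2^l$ and chooses $v$ with probability $2^{-l}w(v)$. By Assumption 2.1, its contribution to $\sum_vE_l(v)$ has mean at most $K/M$ over the data, context and seed. There are $N/2^l$ batches at level $l$, so $\Xi$ has mean at most $LK/M$. By convexity of $D$, at all times,
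$$W_l(v)\,D\big(\widehat g_l(v),g^\star(a(v))\big)\le E_l(v).\tag{4}$$

Call a node or leaf *faithful at step $t$* if each of its prefixes $u$, including itself, satisfies $P^\star(u)>0$ and $P_t(u)/P^\star(u)\in[1/2,2]$. Let $\mathcal T_l(v)$ be the set of steps at which $v$ is faithful and has rank $l$.

**Step 1: a faithful node spends little time at each rank.** We claim that
$$|\mathcal T_l(v)|\le5\cdot2^l\qquad\text{for all }l\le L.\tag{5}$$
For $l=L$, this holds because there are $2^L$ steps. For $l<L$, divide the steps into consecutive blocks of length $2^l$, and let $t$ be the last element of $\mathcal T_l(v)$.

Each element in an earlier block has added at least $2^{-l}P^\star(v)/2$ to $W_l(v)$ before step $t$. At step $t$, however, $W_l(v)<P_t(v)\le2P^\star(v)$. So there are fewer than $4\cdot2^l$ such elements. The block of $t$ contains at most $2^l$ more, which proves (5).

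**Step 2: halting is rare.** Let $s_t$ be the total $P^\star$-mass of the faithful halting nodes at step $t$. A path meets at most one such node. If that node has rank $l$, the path contains $2^l$ faithful nodes of rank $l$. Therefore
$$s_t\le\sum_{l<L}2^{-l}\sum_vP^\star(v)\mathbb 1(t\in\mathcal T_l(v)).$$
The sum of $P^\star(v)$ over internal nodes is $n$. By (5),
$$\sum_ts_t\le5nL.\tag{6}$$

**Step 3: the error on faithful nodes is small.** Let $\mathcal I_t$ be the set of faithful, non-halting internal nodes. It is closed under taking prefixes. Let $\partial_t$ consist of the children of nodes in $\mathcal I_t$ that are not themselves in $\mathcal I_t$. If $\mathcal I_t$ is empty, let $\partial_t$ consist of the root. Both $P_t$ and $P^\star$ are probability distributions on $\partial_t$. Let $h_t$ be their squared Hellinger distance there.

Put $\phi(u)=\sqrt{P_t(u)P^\star(u)}$. For $v\in\mathcal I_t$ of rank $l$, put $\delta_t(v)=D(\widehat g_{l-1}(v),g^\star(a(v)))$, using the estimate held at step $t$. Then $\sum_y\phi(vy)=\phi(v)(1-\delta_t(v))$. Telescoping down the tree gives
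$$h_t=1-\sum_{u\in\partial_t}\phi(u)=\sum_{v\in\mathcal I_t}\phi(v)\delta_t(v).$$
For $v\in\mathcal I_t$ of rank $l$, we have $\phi(v)\le\sqrt2P_t(v)\le\sqrt2W_{l-1}(v)$. By (4), its term is at most $\sqrt2E_{l-1}(v)$. Using (5),
$$\sum_th_t\le\sqrt2\sum_{l=1}^L5\cdot2^l\sum_vE_{l-1}(v)=10\sqrt2\,N\,\Xi.\tag{7}$$

**Step 4: conclusion.** Each $u\in\partial_t$ is a faithful leaf, a faithful halting node, or an unfaithful child of a faithful node.

In the second case, $\phi(u)\le\sqrt2P^\star(u)$. In the third case, either $\phi(u)=0$ or the ratio $P_t(u)/P^\star(u)$ lies outside $[1/2,2]$. Since $(x-1)^2/(2x)\ge1/17$ for $x\ge\sqrt2$, this gives
$$\phi(u)\le17\cdot\tfrac12\big(\sqrt{P_t(u)}-\sqrt{P^\star(u)}\big)^2.$$
So the sum of $\phi$ over nodes of the third kind is at most $17h_t$. For the laws on the leaves and $\bot$, we obtain
$$D(P_t,P^\star)\le1-\sum_{\text{faithful leaves }u}\phi(u)\le18h_t+\sqrt2\,s_t .$$

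Average over $t$, and use convexity, (6) and (7). Since $180\sqrt2\le255$ and $5\sqrt2\le8$, we get the stated bound for each seed. The squared Hellinger distance between the joint laws of seed and leaf is its average over seeds, so we take $\Xi(z)$ to be the average of $\Xi$ over seeds.

For the last claim, take the smallest $N=2^L\ge2$ with $N\ge16nL/\delta$, and take $M=\lceil510LK/\delta\rceil$. ∎

### B.2. Proofs for the Trimmed Design

**Proof of Lemma 3.3.** For the second inequality, let $q$ be a maximizer $\nu$ in (1). Bound the maximum over $g$ from below by the average under $\nu$, and use $\mu=q$ in (3).

For the first inequality, fix $q$. The quantity $\mathsf{td}_{6\gamma}(q)$ is the value of a finite zero-sum game. The minimizer picks a move $(e,a)$. The maximizer picks $g\in\mathcal G$ and a vertex $\mu$ of the polytope in (3). The payoff is $\ell(g,a)-6\gamma\,\mathbb E_{g'\sim\mu}D(g(e),g'(e))$.

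Fix a mixed strategy of the maximizer, and let $(g,\mu)$ and $(\tilde g,\tilde\mu)$ be independent draws from it. Since $\min\{\mu,\tilde\mu\}\ge\mu+\tilde\mu-\frac43q$, the measure $\min\{\mu,\tilde\mu\}$ has mass at least $2/3$. Integrating the approximate triangle inequality against this measure gives, for every $e$,
$$\tfrac23D(g(e),\tilde g(e))\le2\,\mathbb E_{g'\sim\mu}D(g(e),g'(e))+2\,\mathbb E_{g'\sim\tilde\mu}D(\tilde g(e),g'(e)).$$
Taking expectations, $\mathbb ED(g(e),\tilde g(e))\le6\,\mathbb E\,\mathbb E_{g'\sim\mu}D(g(e),g'(e))$.

The expected payoff of $(e,a)$ is therefore at most $\mathbb E[\ell(g,a)-\gamma D(g(e),\tilde g(e))]$. By (1), some move makes this at most $\mathsf{dec}_\gamma(\mathcal G;\mathcal U)$. The minimax theorem completes the proof. ∎

**Proof of Lemma 3.4.** Let $\mu_j$ be the minimizer used in the $j$-th update. Suppose $\mu_j(g)<\frac43q_j(g)$. Then every $g'$ in the support of $\mu_j$ has $D_{p_j}(\widehat g_j,g')\le D_{p_j}(\widehat g_j,g)$, since otherwise moving mass from $g'$ to $g$ would lower (3). So the claimed inequality holds at $j$.

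Let $J'$ be the number of such indices. At these indices the weight of $g$ is multiplied by at least $1/2$, and at all others it is multiplied by $7/6$. Hence $(7/6)^{J-J'}2^{-J'}\le|\mathcal G|$, and
$$J'\ge J\cdot\frac{\log(7/6)-1/21}{\log(7/3)}\ge\frac J8.\qquad∎$$

We record one consequence for later use. If $p$ is a trimmed design for $q$ at scale $6\gamma$, then Lemma 3.3 and the approximate triangle inequality give, for all $g\in\mathcal G$ and all local models $\widehat g$,
$$\ell(g,p)\le\mathsf{dec}_\gamma(\mathcal G;\mathcal U)+6\gamma\,\mathsf{trim}_q(g,p),\qquad\mathsf{trim}_q(g,p)\le2\,\mathsf{trim}_q(\widehat g,p)+2D_p(\widehat g,g).\tag{8}$$

## C. Proofs from Section 4

**Proof of Lemma 4.1.** The models of two sibling leaves differ only at those two leaves. Every design gives mass at most $2^{1-B}$ to some pair of siblings, which proves the bound on $\mathcal V^*$.

For the DEC, fix $\nu$. Suppose first that no leaf has mass above $2/3$. Descend from the root to the heavier child until the mass of the subtree is at most $2/3$. The resulting node has mass in $(1/3,2/3]$. Playing it gives loss at most $\lambda\epsilon$ and $\mathbb ED\ge2\epsilon^2/9$. The objective in (1) is then at most $\lambda\epsilon-2\gamma\epsilon^2/9\le9\lambda^2/(8\gamma)$.

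Otherwise, play the leaf of mass $1-\beta>2/3$. The objective is at most $\beta(\lambda\epsilon-\frac23\gamma\lambda^2\epsilon^2)\le3/(8\gamma)$. ∎

**Proof of Theorem 4.2.** Divide the strings of length $B$ into $B/k$ segments of length $k$. For a string $x$, let $\mathcal F_x$ contain every string that consists of some initial segments of $x$, then one arbitrary segment, then zeros. Then $x\in\mathcal F_x$ and $|\mathcal F_x|\le(B/k)2^k\le2^{2k}$. The set $\mathcal F_x$ is closed under replacing a suffix by zeros.

Draw $x_1,\dots,x_Z$ independently and uniformly. Set $f^\star(z)=g_{x_z}$ and $\mathcal F=\prod_z\mathcal F_{x_z}$, identifying strings with models.

**Step 1: replacing the oracle.** A *prefix query* $(z,v)$ pads $v$ with zeros and returns the number of its initial segments that agree with $x_z$. We give the learner the answers to the prefix queries for all points in its ERM calls, and for each action after it is played. There are at most $Q'=Q+T$ such queries. We claim that their answers determine the outputs of the ERM oracle.

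An ERM call separates over contexts. Fix $z$, and let $\mathcal S$ consist of the root and all prefixes of the points supplied at $z$. Partition the leaves into cells. A cell is either a leaf $u\in\mathcal S$, or the subtree below a node $u\notin\mathcal S$ whose parent is in $\mathcal S$. The objective is constant on each cell.

By closure under zeroing suffixes, a cell meets $\mathcal F_{x_z}$ exactly when its first leaf $u0\cdots0$ belongs to $\mathcal F_{x_z}$. This always holds if $u$ contains no $1$. If the last $1$ of $u$ is in segment $i$, it holds exactly when the first $i-1$ segments of $u$ agree with $x_z$. When $i>1$, these segments form a prefix of a supplied point, so a prefix query decides this. The lexicographically first minimizer is therefore determined.

**Step 2: bounding the information.** Fix $z$. Condition on the sequence of contexts, the learner's seed, and $x_{z'}$ for all $z'\ne z$. Let $T_z$ be the number of rounds with context $z$.

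Let $X_i\ge0$ be the amount by which the $i$-th prefix query at $z$ increases the largest answer so far. The past and $X_i$ determine the answer, and $\sum_iX_i\le B/k$. Bound the conditional entropy of $X_i$ by its cross-entropy with the geometric law of ratio $1/(Q'+1)$. The prefix queries then contribute at most
$$\tfrac Bk\log(Q'+1)+Q'\log(1+1/Q')\le\tfrac B8\log2+1$$
to the mutual information between $x_z$ and the full transcript.

The reward at a leaf carries no information beyond its prefix query. The reward at an internal node has mean $1/4$ or $1/4+\epsilon$, so it carries at most $\mathrm{KL}(\mathrm{Ber}(\frac14+\epsilon)\,\|\,\mathrm{Ber}(\frac14))\le16\epsilon^2/3$. By the chain rule, the total information is at most $\frac B8\log2+1+\frac{16}3\epsilon^2T_z$.

**Step 3: Fano's inequality.** For each round $t$, we have $\mathbb ET_{z_t}\le1+T/Z\le2T/Z$. Hence $\frac{16}3\epsilon^2\,\mathbb ET_{z_t}\le B/12\le\frac B8\log2$. Since $B\ge k\ge13$,
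$$\mathbb P(a_t=x_{z_t})\le\frac{\frac B4\log2+1+\log2}{B\log2}\le\frac12 .$$
Every other action has loss at least $(\lambda-1)\epsilon\ge\lambda\epsilon/2$. So the expected loss in round $t$ is at least $\lambda\epsilon/4$. Sum over $t$ and use $4\sqrt{128}\le46$. ∎

**Proof of Proposition 4.3.** Draw $x$ uniformly. After each batch, reveal the longest action of that batch that is a prefix of $x$, or reveal that there is none. This message takes at most $T+1$ values and determines all mean rewards in the batch. The total information about $x$ is thus at most $\frac B4\log2$. By Fano's inequality, each action equals $x$ with probability at most $1/4+1/B\le1/2$. Every other action has loss at least $1/4$. ∎

## D. Proofs from Section 5

### D.1. Proofs for Pure Exploration

**Proof of Theorem 5.1.** Let $I=\lceil\log_2(1/\Delta)\rceil$ and $\epsilon_i=2^i\Delta$, so that $\epsilon_I\ge1$. Take the smallest $N=2^L\ge2$ with $N\ge512nL$, and let $M=\lceil2^{14}ILK\rceil$.

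For each $i\in\{0,\dots,I-1\}$, the algorithm for accuracy $\epsilon_i$ has at most $n2^{-i}$ steps. Simulate it by Algorithm 1 with parameters $N2^{-i}$ and $M2^i$. Together these simulations take at most $ILNM=O(Kn\log^5n)$ rounds.

Say that scale $i$ *fails* at $z$ if $255\,\Xi_i(z)>1/64$. By Markov's inequality, this has probability at most $2^{-i}/I$ over the data and $z$. If the scale does not fail, Theorem 3.1 gives $D\le1/32$, and hence $\mathrm{TV}\le1/4$. The simulated output is then $\epsilon_i$-optimal with probability at least $1/2$.

Let $i(z)$ be the first scale that does not fail, with $i(z)=I$ if all fail. Since $\epsilon_{i(z)}=\Delta+\sum_{i<i(z)}\epsilon_i$,
$$\mathbb E\,\epsilon_{i(z)}\le\Delta+\sum_{i<I}\epsilon_i2^{-i}/I=2\Delta .$$

Let $\rho(z)$ be the uniform mixture of the $I$ simulated output laws, with $\bot$ replaced by a fixed action. It gives mass at least $1/(2I)$ to the $\epsilon_{i(z)}$-optimal actions. Put $s=2I^2$. Run one more batch with design $\rho$ and size $m=\lceil8sK/\Delta^2\rceil=O(Kn\log^2n)$, and let $\widehat f$ be the estimate.

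At context $z$, the returned policy draws $s$ actions from $\rho(z)$ and plays the one with the largest value under $\widehat f(z)$. The probability that no draw is $\epsilon_{i(z)}$-optimal is at most $e^{-I}\le\Delta$. Values differ by at most $\sqrt{2D}$, so the largest estimation error among the draws has mean at most $\sqrt{2sK/m}\le\Delta/2$. Selecting by estimated value loses at most twice this error. The PAC regret is at most $2\Delta+\Delta+\Delta$. ∎

**Proof of Theorem 5.2.** Use $J$ batches of size $\lfloor T/J\rfloor$ and all moves $\mathcal U=\mathcal A^2$. At context $z$, start from uniform $q_1$. In batch $j$, let $p_j$ be a trimmed design for $q_j$ at scale $6\gamma$, and play its marginal on experiments. Set $\widehat g_j=\widehat f_j(z)$ and update $q_j$ by $(\widehat g_j,p_j)$.

Put $t_j=\mathsf{trim}_{q_j}(\widehat g_j,p_j)$ and $c_j=D_{p_j}(\widehat g_j,g^\star)$. Let $\mathcal J$ contain the $\lceil J/8\rceil$ indices with the smallest $t_j$. The returned policy picks $j$ uniformly from $\mathcal J$ and draws the charged action from $p_j$.

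By Lemma 3.4, at least $\lceil J/8\rceil$ indices have $t_j\le c_j$. Hence $\sum_{j\in\mathcal J}t_j\le\sum_{j\le J}c_j$. By (8), the loss at $z$ is at most
$$\mathsf{pdec}_\gamma+\frac{12\gamma}{|\mathcal J|}\sum_{j\in\mathcal J}(t_j+c_j)\le\mathsf{pdec}_\gamma+\frac{192\gamma}J\sum_{j\le J}c_j .$$
Take expectations and apply Assumption 2.1. ∎

### D.2. Proof of Theorem 5.3

Fix an epoch and a context. Let $q_j,p_j,\eta_j,\tau_j$ be the values used in batch $j$. Put $c_j=D_{\rho_j}(\widehat g_j,g^\star)$, $c_0=0$ and $C=\sum_jc_j$. Note that $c_j\ge\eta_jD_{p_j}(\widehat g_j,g^\star)$.

**The threshold is bounded by the oracle's error.** Suppose $J$ surprises occur at threshold $\tau$. Apply Lemma 3.4 to their updates. At least $J/8$ of them satisfy
$$c_j\ge\eta_jD_{p_j}(\widehat g_j,g^\star)\ge\eta_j\,\mathsf{trim}_{q_j}(\widehat g_j,p_j)>\tau .$$
So the doubled threshold is at most $16C/J$. It follows that
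$$\tau_j\le1/T+16C/J\qquad\text{for all }j.\tag{9}$$

**The baseline is rarely used.** Once $\tau=1$, we have $\eta=1$ and there are no more surprises. Call a *run* a maximal sequence of batches with no surprise before its last batch. Each of the $S$ smaller thresholds has at most $J$ runs, and each run has at most $S$ batches with $\eta_j<1$. So at most $JS^2=R/4$ batches use the baseline.

**Each batch is controlled by the previous one.** We claim that
$$\eta_j\,\mathsf{trim}_{q_j}(g^\star,p_j)\le4(\tau_j+c_{j-1}).\tag{10}$$
If batch $j$ starts a run, then $\eta_j=\tau_j$, and (10) holds because $\mathsf{trim}\le1$. Otherwise, batch $j-1$ used the same $q$, $p$ and $\tau$ and was not a surprise. The second part of (8) gives $\eta_{j-1}\mathsf{trim}_{q_j}(g^\star,p_j)\le2\tau_j+2c_{j-1}$. Since $\eta_j\le2\eta_{j-1}$, (10) follows.

By (8) and (10),
$$\ell(g^\star,\rho_j)\le\mathbb 1(\eta_j<1)\,\ell(g^\star,b)+\mathsf{dec}_\gamma+24\gamma(\tau_j+c_{j-1}).$$
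Average over $j$, and use (9) and $16/J=64S^2/R$. This gives
$$\frac1R\sum_j\ell(g^\star,\rho_j)\le\frac14\ell(g^\star,b)+\mathsf{dec}_\gamma+\frac{24\gamma}T+1560\,\gamma S^2\frac CR.\tag{11}$$

**Summing over epochs.** Let $r_i$ be the expected loss per round in epoch $i$, and let $r_{-1}=1$. The baseline of epoch $i$ has expected loss at most $r_{i-1}$, and $\mathbb EC\le RK2^{-i}$. So (11) gives
$$r_i\le\tfrac14r_{i-1}+\mathsf{dec}_\gamma+24\gamma/T+1560\,\gamma S^2K2^{-i}.$$

If $T<R$, the theorem is trivial. Otherwise, run the last epoch to completion, which can only increase the regret. There are then at most $S$ epochs and at most $3T$ rounds. Let $\Sigma=\sum_iR2^ir_i$. Multiplying the recursion by $R2^i$ and summing gives
$$\Sigma\le\frac R4+\frac\Sigma2+3T\,\mathsf{dec}_\gamma+72\gamma+1560\,\gamma S^3KR .$$
Rearranging and substituting $R=4JS^2$ proves the regret bound. The number of oracle calls is at most $RS$. ∎

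### D.3. Proof of Corollary 5.4

Fix $\nu$, and let $g,g',g''$ be independent draws from it. We bound the minimum in (1) by its average over $a=\pi_{g''}$. Put $X=\mathbb ED(g(\pi_{g''}),g'(\pi_{g''}))$. By relabeling the draws and telescoping,
$$\mathbb E\,\ell(g,\pi_{g''})=\mathbb E\big[V_g(\pi_g)-V_{g'}(\pi_g)\big]=\sum_h\mathbb E\,\mathcal E^h(g',g,\pi_g).$$

The trace of a matrix of rank $d$ is at most $\sqrt d$ times its Frobenius norm. Apply this, for fixed $g'$, to the matrix with entries $\sqrt{\nu(g)\nu(g'')}\,\mathcal E^h(g',g,\pi_{g''})$. With Jensen's inequality, it gives
$$\mathbb E\,\mathcal E^h(g',g,\pi_g)\le\sqrt{d\,\mathbb E\,\mathcal E^h(g',g,\pi_{g''})^2}.$$

The integrand in $\mathcal E^h(g',g,\pi)$ lies in $[-2,1]$ and has mean zero under $g$. So $|\mathcal E^h(g',g,\pi)|\le3\sqrt{2D(g(\pi),g'(\pi))}$. The objective in (1) is therefore at most $H\sqrt{18dX}-\gamma X\le5dH^2/\gamma$.

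Apply Theorem 5.3 with $\gamma=H\sqrt{dT/(K\log|\mathcal G|\log^5T)}$. If this value is below one, the claimed bound exceeds $T$ and holds trivially. ∎
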